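# Optimal Coreset Rates via Reweighted Random Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

A coreset can be sampled at random or selected with care. With the usual weights, $c$ independent samples have error of order $c^{-1/2}$, while selected points often do polynomially better. We show that changing the weights closes this gap. Take any bounded family of loss functions, and suppose that every weighted dataset has coresets of size $N$ and error $O(N^{-\beta})$, where $0<\beta<1$. Then $c$ independent samples achieve error $O(c^{-\beta})$ after each weight is changed by at most one percent. No logarithmic factor is lost. For families of hereditary discrepancy $D$ the error is $O(D\ln c/c)$, and the logarithm is necessary. Both results follow from one structural theorem about random signs and convex bodies. We apply them to randomized matrix multiplication, sensitivity sampling and geometric range spaces. For rank-$k$ approximation in $\mathbb R^d$, the sampling scheme of Yang, Chowdhury and Drineas with optimized weights needs $\min\{k/\varepsilon^2,\,k\sqrt d/\varepsilon\}$ rows, up to logarithmic factors.

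## 1 Introduction

A coreset replaces a dataset by a few weighted points on which every query has nearly its original cost. The simplest constructions keep each point independently and divide its weight by its sampling probability. Constructions based on discrepancy theory choose the points jointly, and for many problems they are more accurate by a power of the coreset size.

Yang, Chowdhury and Drineas [26] compared random and deterministic constructions for low-rank approximation. For $A\in\mathbb R^{n\times d}$ and a diagonal matrix $W$, call $WA$ a *$(k,\varepsilon)$-coreset* if

$$
\big|\,\|WAX\|_F^2-\|AX\|_F^2\,\big|\le\varepsilon\|AX\|_F^2
$$

for every $X\in\mathbb R^{d\times(d-k)}$ with orthonormal columns. Through a reduction to matrix multiplication, they showed that Bernoulli sampling of $O(k\ln k/\varepsilon^2)$ rows suffices. This improved on the deterministic bound of [10], and is within a logarithm of the one in [3].

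In that problem the best dimension-free rate happens to be the Monte Carlo rate. We ask whether independent sampling remains competitive when the best rate is faster. Its usual weights cannot keep up, since a single query already fluctuates by about $c^{-1/2}$. The weights of a coreset, however, may be chosen after the sample is drawn.

To state the question in general, let $\mathcal F$ be a countable, uniformly bounded family of measurable functions on a space $\mathcal X$. For a signed measure $\nu$, write $\|\nu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\int f\,d\nu|$. This includes approximating a mean in any finite-dimensional norm. After normalization it also includes relative-error coresets (Section 5).

**Definition 1.** Let $D>0$ and $0\le\alpha<1$. The family $\mathcal F$ has *coresets of order $(D,\alpha)$* if, for every finitely supported probability measure $\nu$ and every $N\ge1$, some signed measure $\nu'$ on fewer than $N$ points of the support of $\nu$ satisfies

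$$
\|\nu-\nu'\|_{\mathcal F}\le DN^{\alpha-1}. \tag{1}
$$

It has *discrepancy of order $(D,\alpha)$* if any points $x_1,\dots,x_N$ have signs $\chi_i\in\{\pm1\}$ with

$$
\Big\|\sum_i\chi_i\delta_{x_i}\Big\|_{\mathcal F}\le DN^{\alpha}. \tag{2}
$$

The Monte Carlo rate corresponds to $\alpha=1/2$. Eq. (1) allows arbitrary real weights and places no restriction on how the coreset is found.

### 1.1 Our Contributions

We first prove a structural result (Theorem 1). If the coordinate projections of a convex body contain no large approximate boxes, then its points cannot follow random signs on a large amount of $\ell_1$ mass. Next, we deduce that reweighted independent samples attain every polynomial coreset rate slower than $1/c$ (Theorem 2), with a sharp logarithmic loss at the endpoint of Eq. (2) (Theorem 6). Finally, we apply these results to matrix products and to other coreset problems.

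Throughout, $\sigma$ and $\tau$ denote vectors of independent uniform signs.

**Theorem 1.** *Let $K\subset\mathbb R^m$ be compact, convex and symmetric about the origin. Let $D>0$, $L\ge1$ and $0<\alpha\le1$. Assume that for every $J\subseteq[m]$, all numbers $d_i\ge0$, and every map $F:\{\pm1\}^J\to K$,*

$$
\sum_{i\in J}d_i\le D|J|^\alpha+L\,\mathbb E\sum_{i\in J}|F_i(\tau)-d_i\tau_i|. \tag{3}
$$

*Then, for $0<\eta\le1$,*

$$
\mathbb E\max_{f\in K}\big(\langle\sigma,f\rangle-\eta\|f\|_1\big)\le\frac{2^{22}L^2D\,m^\alpha}{\alpha\eta^2}. \tag{4}
$$

By duality, the left-hand side of Eq. (4) is the discrepancy that remains when each random sign may be moved by $\eta$. Each condition of Definition 1 implies a condition of the form (3). This gives our main result.

**Theorem 2.** *Fix $0<\beta<1$ and $0<\eta\le1$. For every family $\mathcal F$ as above, the following are equivalent.*

1. *Every finitely supported probability measure has weighted subsets of size at most $N$ with error $O(N^{-\beta})$, uniformly over the measure.*
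2. *For every probability measure $\mu$, a set of $c$ independent samples from $\mu$ can be given weights in $[(1-\eta)/c,\,(1+\eta)/c]$ with expected error $O(c^{-\beta})$, uniformly over $\mu$.*

Independent sampling cannot beat the rate $1/c$, except for one-dimensional families (Appendix B). Hence, if $\beta^*$ is the optimal worst-case exponent for coresets, the optimal exponent for reweighted samples is exactly $\min\{\beta^*,1\}$.

The weights solve a convex program that involves the true means $\int f\,d\mu$. Our results therefore concern the size and accuracy of the summary. They do not give a faster way to compute those means.

### 1.2 Related Work

Bernoulli sampling for $(k,\varepsilon)$-coresets [26] builds on randomized matrix multiplication [5] and is an instance of sensitivity sampling [9]. These methods use inverse-probability weights. Faster rates usually come from the transference principle, which turns Eq. (2) into Eq. (1) by repeatedly halving a much larger set [18, 1, 13]. Theorem 6 is a transference principle in which the points are random.

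Adjusting sample weights to known totals is called calibration in survey sampling [4]. Hirshberg and Wager [12] analyze weights that balance a convex function class under a quadratic penalty, without our pointwise constraints. Strong guarantees for random nodes are known for Sobolev spaces [14] and for positively weighted kernel quadrature [11]. Neumayer, Schäfer and Ullrich [20] obtain exact positive rules for $n$-dimensional spaces from $O(n\ln n)$ random nodes. For axis-parallel boxes, one can reach polylogarithmic discrepancy by discarding [6, 8] or moving [25] a small fraction of a random sample. The methods of [6, 8] are online, whereas ours is offline and applies to every family. We know of no earlier result that derives the rate of a random sample from the mere existence of coresets.

Several of our tools are borrowed. Eq. (4) bounds an offset Rademacher complexity in the sense of [15], with an $\ell_1$ offset in place of a quadratic one. Rademacher averages are usually related to shattering through metric entropy and chaining [23]. We instead expose random coordinates and track a concave potential, as in the conditioning argument of [22]. The proof of Lemma 9 follows the counting argument behind Elton's theorem [7].

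## 2 Preliminaries

We write $t_+=\max\{t,0\}$, and $C$ denotes an absolute constant that may change between occurrences. The $i$-th row of $A$ is $A_{i*}$, and $A_k$ is its best rank-$k$ approximation.

Given points $x_1,\dots,x_m$, their *value body* $K$ is the closed convex hull of the vectors $\pm(f(x_1),\dots,f(x_m))$ with $f\in\mathcal F$. Thus

$$
\Big\|\sum_i y_i\delta_{x_i}\Big\|_{\mathcal F}=\max_{f\in K}\langle y,f\rangle .
$$

We use three known results.

**Proposition 3** (Contraction; see [19]). *Let $K\subset\mathbb R^m$ be bounded, let $\Psi:K\to\mathbb R$ be bounded, and let $\psi:\mathbb R\to\mathbb R$ be $\Lambda$-Lipschitz. Then*

$$
\mathbb E\sup_{f\in K}\Big(\sum_i\sigma_i\psi(f_i)+\Psi(f)\Big)\le\mathbb E\sup_{f\in K}\big(\Lambda\langle\sigma,f\rangle+\Psi(f)\big).
$$

**Proposition 4** (Sauer–Shelah [24]). *A subset of $\{\pm1\}^N$ with more than $\sum_{j\le r}\binom Nj$ elements realizes all sign patterns on some set of more than $r$ coordinates.*

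**Proposition 5** (Banaszczyk [2]). *Let $\|\cdot\|$ be a norm on a finite-dimensional Euclidean space, and let $G$ be a standard Gaussian vector. Any vectors $v_i$ of Euclidean length at most one have signs $\chi_i$ with $\|\sum_i\chi_iv_i\|\le10\,\mathbb E\|G\|$.*

## 3 Proof of the Structural Result (Theorem 1)

Let $f=f(\sigma)$ attain the maximum in Eq. (4), and put $S=\mathbb E\|f\|_1$. We may assume that $S>0$. Set

$$
s=\frac{S}{2m},\qquad \theta_j=\frac{\alpha\eta^2}{2^{16}L^2}\,2^{-j/2}\quad(j=0,1,\dots).
$$

We expose the signs a few at a time. If doing so left the conditional means at the other coordinates almost unchanged, the conditional means of $f$ would trace out a large box. Eq. (3) rules this out, so the conditional means must move. A concave potential limits how long they can keep moving.

**The exposure process.** A state consists of a set $R\subseteq[m]$ and the values of the signs in $R$. Let $\mathbb E_R$ denote the average over the remaining signs. For $i\in[m]$ and $a,b\in\{\pm1\}$, define

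$$
x_i^{ab}=\mathbb E_R\big[\mathbf 1\{\sigma_i=a\}\,(bf_i)_+\big].
$$

These four nonnegative numbers determine

$$
u_i=\mathbb E_Rf_i=\sum_{a,b}b\,x_i^{ab},\qquad
g_i=\mathbb E_R[\sigma_if_i]=\sum_{a,b}ab\,x_i^{ab},\qquad
h_i=s+\mathbb E_R|f_i|=s+\sum_{a,b}x_i^{ab}.
$$

Call $i$ *active* if $i\notin R$ and $g_i\ge\eta h_i/2$. Divide the active coordinates into bands

$$
U_j=\{i\text{ active}:\ 2^{j/\alpha}\le h_i/s<2^{(j+1)/\alpha}\},
$$

and let $G_j=\sum_{i\in U_j}g_i$. Band $j$ is *heavy* if

$$
\theta_jG_j>4D|U_j|^\alpha. \tag{5}
$$

Start with $R=\emptyset$. While a heavy band exists, take the first one. Form $J$ by keeping each of its coordinates independently with probability $\theta_j$, and expose the signs in $J$.

Given the history, the unexposed signs are independent and uniform. There are finitely many states, so each round exposes a new sign with probability bounded away from zero. The number of rounds therefore has finite expectation.

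**Bounding the movement from below.** Fix a state and its chosen band $j$. For $i\in U_j$, let $\hat x_i^{ab},\hat u_i,\hat g_i$ be the quantities obtained after exposing the signs in $J\setminus\{i\}$. Define

$$
\Delta_i=\mathbb E\sum_{a,b}|\hat x_i^{ab}-x_i^{ab}|,
$$

where the expectation is over $J$ and the new signs. The hatted quantities are independent of the event $\{i\in J\}$.

For a fixed $J$, put

$$
F(\tau)=\tfrac12\big(\mathbb E_R[f\mid\sigma_J=\tau]-\mathbb E_Rf\big).
$$

Convexity and symmetry give $F(\tau)\in K$. For $i\in J$ we have $\mathbb E_R[f_i\mid\sigma_J=\tau]=\hat u_i+\tau_i\hat g_i$. Therefore

$$
\big|F_i(\tau)-\tfrac12g_i\tau_i\big|\le\tfrac12\big(|\hat u_i-u_i|+|\hat g_i-g_i|\big)\le\sum_{a,b}|\hat x_i^{ab}-x_i^{ab}|.
$$

Apply Eq. (3) with $d_i=g_i/2$ and average over $J$:

$$
\tfrac12\theta_jG_j\le D|U_j|^\alpha+L\theta_j\sum_{i\in U_j}\Delta_i .
$$

Since the band is heavy, it follows that

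$$
\sum_{i\in U_j}\Delta_i\ge\frac{G_j}{4L}. \tag{6}
$$

**Bounding the contribution of exposed coordinates.** Let $\kappa=\alpha/2$, and define

$$
\varphi(x)=s^\kappa(x+s)^{1-\kappa}-s,\qquad \Phi=\sum_{i=1}^m\sum_{a,b}\varphi(x_i^{ab}).
$$

The function $\varphi$ is concave, and $0\le\varphi(x)\le x$ for $x\ge0$. Thus $\Phi$ is always nonnegative and is initially at most $S$.

Fix $i\in U_j$ and $x=x_i^{ab}$. For $0\le z\le x+h_i$ we have $z+s\le2h_i$, so

$$
-\varphi''(z)\ge\frac{\kappa(1-\kappa)}{2^{1+\kappa}h_i}\Big(\frac{s}{h_i}\Big)^{\kappa}\ge\frac{\gamma}{h_i},
\qquad\text{where }\gamma=\frac{\alpha\,2^{-j/2}}{16}.
$$

For $\hat x\ge0$, consider the gap $\varphi(x)+\varphi'(x)(\hat x-x)-\varphi(\hat x)$. It is at least $\gamma(\hat x-x)^2/(2h_i)$ when $|\hat x-x|\le h_i$, and at least $\gamma(|\hat x-x|-h_i/2)$ otherwise. In both cases, for every $0\le r\le1$,

$$
\varphi(x)+\varphi'(x)(\hat x-x)-\varphi(\hat x)\ge\gamma r\Big(|\hat x-x|-\frac{rh_i}{2}\Big).
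$$

Since $\mathbb E\hat x_i^{ab}=x_i^{ab}$, summing over $a$ and $b$ gives

$$
\mathbb E\sum_{a,b}\big(\varphi(x_i^{ab})-\varphi(\hat x_i^{ab})\big)\ge\gamma r(\Delta_i-2rh_i). \tag{7}
$$

For each fixed $J$, Jensen's inequality shows that no term of $\Phi$ increases in expectation. A coordinate $i\in U_j$ lies outside $J$ with probability at least $1/2$, and in that case its new quantities are the hatted ones. Choose $r=\eta/(32L)$, so that $2rh_i\le g_i/(8L)$ for active $i$. By Eqs. (6) and (7), the expected decrease of $\Phi$ in this round is at least

$$
\frac{\gamma r}{2}\cdot\frac{G_j}{8L}=\frac{\alpha\eta\,2^{-j/2}}{2^{13}L^2}\,G_j=\frac8\eta\,\theta_jG_j .
$$

Given the state, $J$ is independent of the unexposed signs. Hence the conditional expectation of $\sum_{i\in J}\sigma_if_i$ is exactly $\theta_jG_j$. Summing over the rounds, the final exposed set $R^*$ satisfies

$$
\mathbb E\sum_{i\in R^*}\sigma_if_i\le\frac{\eta S}{8}. \tag{8}
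$$

**Bounding the contribution of unexposed coordinates.** Now evaluate all quantities in the final state. The tower property gives

$$
\mathbb E\sum_{i\notin R^*}\sigma_if_i=\mathbb E\sum_{i\notin R^*}g_i,
\qquad
\mathbb E\sum_{i=1}^mh_i=\frac{3S}{2}=3ms.
$$

The unexposed coordinates that are not active therefore contribute at most $3\eta S/4$.

For the active ones, note that $|U_j|\le2^{-j/\alpha}\sum_ih_i/s$. Jensen's inequality gives $\mathbb E|U_j|^\alpha\le2^{-j}(3m)^\alpha$. No band is heavy, so

$$
\mathbb E\sum_jG_j\le\frac{4D(3m)^\alpha}{\theta_0}\sum_{j\ge0}2^{-j/2}\le\frac{42\,Dm^\alpha}{\theta_0}. \tag{9}
$$

**Final step.** Adding the three contributions, we obtain

$$
\mathbb E\langle\sigma,f\rangle\le\frac78\,\eta S+\frac{42\,Dm^\alpha}{\theta_0}.
$$

Subtracting $\eta S$ and substituting the value of $\theta_0$ proves Eq. (4). $\square$

## 4 A Randomized Algorithm for Coreset Construction

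Let the dataset be the probability measure $\mu=\sum_{i=1}^n\tilde p_i\delta_{x_i}$, with all $\tilde p_i>0$. Algorithm 1 draws a Bernoulli sample as in [26] and then adjusts its weights.

> **Algorithm 1: Bernoulli sampling with reweighting**
>
> **Input:** The measure $\mu$, a sample size $c\ge1$, and $0<\eta\le1$.
>
> **Output:** A nonnegative measure with at most $c$ support points in expectation.
>
> 1. Set $p_i=\min\{c\tilde p_i,1\}$ and draw independent $\xi_i\sim\mathrm{Ber}(p_i)$.
> 2. Write $\mu_w=\sum_i\xi_iw_i(\tilde p_i/p_i)\,\delta_{x_i}$.
> 3. Return $\mu_w$ for a vector $w\in[1-\eta,1+\eta]^n$ that minimizes $\|\mu-\mu_w\|_{\mathcal F}$.

In the *i.i.d. version*, $\mu$ is any probability measure and $c$ is an integer. We draw $X_1,\dots,X_c$ independently from $\mu$ and use $\mu_w=c^{-1}\sum_iw_i\delta_{X_i}$. The following theorem is the quantitative form of Theorem 2.

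**Theorem 6.** *Both versions of Algorithm 1 satisfy*

$$
\mathbb E\|\mu-\mu_w\|_{\mathcal F}\le\frac{CD}{\eta^2}\,c^{\alpha-1}\times
\begin{cases}
\alpha^{-2}&\text{under Eq. (1), with }\alpha>0,\\[2pt]
\min\{\alpha^{-1},\ln(ec)\}&\text{under Eq. (2).}
\end{cases} \tag{10}
$$

*In the i.i.d. version, Eq. (2) is needed only for $N\le c$.*

*Under Eq. (2), the same bound can also be achieved by deleting at most a $2\eta$ fraction of the sample and setting $w_i=1+\eta$ on the rest. Points with $p_i=1$ keep $w_i=1$.*

The first case, with $\alpha=1-\beta$, shows that statement 1 of Theorem 2 implies statement 2. The converse holds because a sample from a finitely supported measure lies in its support. In the second case, the factor $\min\{\alpha^{-1},\ln(ec)\}$ is optimal up to an absolute constant for every $\alpha$ (Appendix B).

**Proof of Theorem 6.** Consider Bernoulli sampling first. Points with $p_i=1$ cause no error when $w_i=1$, so we omit them. All other points have $\tilde p_i/p_i=1/c$. Let $K$ be their value body. By the minimax theorem, $c$ times the error is at most

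$$
Q=\min_w\max_{f\in K}\sum_i(p_i-\xi_iw_i)f_i=\max_{f\in K}\sum_i\big((p_i-\xi_i)f_i-\eta\xi_i|f_i|\big).
$$

The function $\psi(t)=t+\eta|t|/2$ is $3/2$-Lipschitz, and

$$
Q=\max_{f\in K}\sum_i\Big((p_i-\xi_i)\psi(f_i)-\frac\eta2(p_i+\xi_i)|f_i|\Big). \tag{11}
$$

Let $\xi'$ be an independent copy of $\xi$. By Jensen's inequality, replacing each $p_i$ by $\xi_i'$ can only increase $\mathbb EQ$. Terms with $\xi_i=\xi_i'$ are nonpositive and may be dropped. Given $T=\{i:\xi_i\ne\xi_i'\}$, the differences $\sigma_i=\xi_i'-\xi_i$ on $T$ are independent uniform signs. Proposition 3 now gives

$$
\mathbb EQ\le\mathbb E\max_{f\in K}\sum_{i\in T}\Big(\sigma_i\psi(f_i)-\frac\eta2|f_i|\Big)
\le\frac32\,\mathbb E\max_{f\in K}\sum_{i\in T}\Big(\sigma_if_i-\frac\eta3|f_i|\Big). \tag{12}
$$

We apply Theorem 1 to the value body of the points in $T$, using two lemmas from Appendix A.

- Under Eq. (1), Lemma 9 gives Eq. (3) with $384D/\alpha$ in place of $D$ and with $L=1024$.
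- Under Eq. (2), Lemma 10 gives Eq. (3) with $5D$ in place of $D$ and with $L=5$. Here we also increase the exponent to $\max\{\alpha,1/\ln(ec)\}$, which multiplies $c^\alpha$ by at most $e$.

Since $\mathbb E|T|\le2c$ and the exponent is at most one, Eq. (10) follows.

For the i.i.d. version, the analogue of Eq. (11) is

$$
Q=\sup_f\sum_{i=1}^c\Big(\int\psi(f)\,d\mu-\psi(f(X_i))-\frac\eta2\int|f|\,d\mu-\frac\eta2|f(X_i)|\Big),
$$

where $f$ ranges over the convex hull of $\pm\mathcal F$. By Jensen's inequality, we may replace the integrals by evaluations at independent copies $X_i'$. Swap each pair $(X_i,X_i')$ with probability $1/2$, and split the supremum in two. This gives

$$
\mathbb EQ\le2\,\mathbb E\sup_f\sum_{i=1}^c\Big(\sigma_i\psi(f(X_i))-\frac\eta2|f(X_i)|\Big).
$$

We finish as before, with $m=c$.

For the last assertion, let $m$ be the number of sampled points, excluding those with $p_i=1$. Put $z_i=w_i/(1+\eta)\in[1-2\eta,1]$ on these points. We round $z$ to $\{0,1\}^m$ by the method of [16]. By approximation, assume that each $z_i$ has finitely many binary digits. Starting from the last digit $\ell$, apply Eq. (2) to the coordinates whose $\ell$-th digit is one, and add $2^{-\ell}\chi_i$ to them. Choose between $\chi$ and $-\chi$ so that $\sum_iz_i$ does not decrease. At the end, at most $2\eta m$ coordinates are zero. The error has grown by at most $2Dm^\alpha/c$, whose expectation is at most $2Dc^{\alpha-1}$. $\square$

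## 5 Applications

For matrices, the output of Algorithm 1 corresponds to the diagonal matrix $W$ with $W_{ii}^2=\xi_iw_i/p_i$. Rows of probability zero are omitted. In the next two corollaries, Step 3 is a semidefinite program.

**Matrix products.** The standard sampling probabilities of [5] support a convergence rate close to $1/c$.

**Corollary 7.** *Let $A\in\mathbb R^{n\times d_1}$ and $B\in\mathbb R^{n\times d_2}$, and let $\tilde p_i$ be proportional to $\|A_{i*}\|_2\|B_{i*}\|_2$. Then*

$$
\mathbb E\|A^TW^2B-A^TB\|_2\le\frac{C\sqrt{d_1+d_2}\,\ln(ec)}{\eta^2c}\,\|A\|_F\|B\|_F .
$$

*Proof.* Take the points $x_i=A_{i*}^TB_{i*}/(\|A_{i*}\|_2\|B_{i*}\|_2)$, with error measured in the spectral norm. They have Frobenius norm one, and a Gaussian matrix satisfies $\mathbb E\|G\|_2\le\sqrt{d_1}+\sqrt{d_2}$. Proposition 5 gives Eq. (2) with $\alpha=0$. Apply Theorem 6 and multiply by $\sum_i\|A_{i*}\|_2\|B_{i*}\|_2\le\|A\|_F\|B\|_F$. $\square$

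**Coresets for low-rank approximation.** Write $A=ZZ^TA+E$, where $Z\in\mathbb R^{n\times k}$ has orthonormal columns and $0<\|E\|_F\le2\|A-A_k\|_F$. The probabilities of [26] are

$$
\tilde p_i=\frac{\|Z_{i*}\|_2^2}{2k}+\frac{\|E_{i*}\|_2^2}{2\|E\|_F^2}. \tag{13}
$$

**Corollary 8.** *Let $0<\varepsilon\le1$ and $c\ge Ck\sqrt d\,\ln(d/\varepsilon)/\varepsilon$. With probability at least $0.9$, the rows sampled according to Eq. (13) form a $(k,\varepsilon)$-coreset for some multipliers $w_i\in[1/2,3/2]$.*

*Proof.* The row vectors

$$
b_i=\frac{1}{\sqrt{2\tilde p_i}}\Big(\frac{Z_{i*}}{\sqrt k},\ \frac{E_{i*}}{\|E\|_F}\Big)
$$

have unit length. Put $M=\sum_i(W_{ii}^2-1)\tilde p_i\,b_i^Tb_i$, and divide it into blocks of sizes $k$ and $d$. For a query $X$, let $Y=Z^TAX$, so that $AX=ZY+EX$. Expanding gives

$$
\|WAX\|_F^2-\|AX\|_F^2=2k\operatorname{tr}(Y^TM_{11}Y)+4\sqrt k\,\|E\|_F\operatorname{tr}(Y^TM_{12}X)+2\|E\|_F^2\operatorname{tr}(M_{22}XX^T).
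$$

We have $\|Y\|_F\le\|AX\|_F$ and $\|E\|_F\le2\|AX\|_F$. Also $\|M_{12}\|_F\le\sqrt k\|M\|_2$, and $I-XX^T$ is a projection of rank $k$. The relative error is therefore at most $18\|M\|_\diamond$, where

$$
\|M\|_\diamond=k\|M\|_2+|\operatorname{tr}M_{22}|.
$$

A Gaussian matrix satisfies $\mathbb E\|G\|_\diamond\le2k\sqrt{k+d}+\sqrt d\le4k\sqrt d$. Apply Proposition 5 and Theorem 6 to the points $b_i^Tb_i$, with $\eta=1/2$. This gives $\mathbb E\|M\|_\diamond\le Ck\sqrt d\,\ln(ec)/c$, and Markov's inequality completes the proof. $\square$

For $d\ge2k+1$, Appendix B shows that the probabilities (13) require $\Omega(\min\{k/\varepsilon^2,\,k\sqrt d/\varepsilon\})$ samples for small $\varepsilon$, whatever the weights. Corollary 8 and [26] together match this bound up to logarithmic factors.

**Sensitivity sampling.** Let $\mathcal F$ be a family of nonzero, nonnegative losses on $[n]$. Suppose that every weighting of the data has, for each $N$, a coreset of fewer than $N$ points with *relative* error $\rho N^{-\beta}$, where $0<\beta<1$. Let $\tilde p$ be any distribution with

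$$
\tilde p_i\ge\frac{f(i)}{\mathfrak S\sum_jf(j)}\qquad\text{for all }i\text{ and }f,
$$

so that $\mathfrak S$ bounds the total sensitivity. The normalized losses $f(i)/(\tilde p_i\sum_jf(j))$ lie in $[0,\mathfrak S]$. Applying the hypothesis to the weights $\nu_i/\tilde p_i$ shows that they satisfy Eq. (1) with $D=\mathfrak S\rho$ and $\alpha=1-\beta$.

By Theorem 6, $O_{\beta,\eta}((\mathfrak S\rho/\varepsilon)^{1/\beta})$ samples give expected relative error $\varepsilon$. Thus reweighted sensitivity sampling attains every exponent of $1/\varepsilon$ above one that any subset construction attains.

**Range spaces.** A set system that induces $O(N^d)$ subsets on any $N$ points, where $d>1$, has discrepancy $O(N^{1/2-1/(2d)})$ [17]. Halfspaces in $\mathbb R^d$ are an example. For every distribution and fixed $\eta$, Theorem 6 gives expected error

$$
O\big(c^{-1/2-1/(2d)}\big).
$$

Axis-parallel boxes in $\mathbb R^d$ have discrepancy $O_d(\ln^{d-1/2}(eN))$ [21]. Taking $\alpha=0$ gives expected error $O_d(\ln^{d+1/2}(ec)/c)$.

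In both cases it suffices to change the weights of an i.i.d. sample by one percent. Alternatively, one may delete at most one percent of its points and use equal weights.

## 6 Conclusion

In the worst case over distributions, slightly reweighted independent samples match every polynomial coreset rate slower than $1/c$. Under a discrepancy bound, we determined the loss up to a constant factor for each fixed $\eta$.

Two quantitative questions remain. We do not know whether the factors $\eta^{-2}$ and $\alpha^{-2}$ in Eq. (10) are optimal. For general relative-error problems, our bound has the optimal exponent of $1/\varepsilon$, but we make no such claim about its dependence on the total sensitivity.

## Appendix A Verifying the Structural Condition

Let $K$ be the value body of a finite sequence of points. Fix a nonempty set $J$, numbers $d_i$ and a map $F$ as in Eq. (3). Entropy is measured in bits, and $H_2$ is the binary entropy function.

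**Lemma 9.** *If Eq. (1) holds with $\alpha>0$, then*

$$
\sum_{i\in J}d_i\le\frac{384D}{\alpha}|J|^\alpha+1024\,\mathbb E\sum_{i\in J}|F_i(\tau)-d_i\tau_i| .
$$

*Proof.* For each $t\in\{2^\ell:\ell\in\mathbb Z\}$, let $J_t=\{i\in J:t\le d_i<2t\}$ and $n_t=|J_t|$. Call a nonempty level *accurate* if

$$
\mathbb E\sum_{i\in J_t}|F_i(\tau)-d_i\tau_i|\le\frac{tn_t}{512}.
$$

The second term of the claimed bound pays for all other levels.

Fix an accurate level. We claim that some $I\subseteq J_t$ with $|I|\ge n_t/8$ satisfies

$$
\max_{f\in K}\sum_{i\in I}y_if_i\ge\frac t2\|y\|_1\qquad\text{for all }y\in\mathbb R^I. \tag{14}
$$

Call $i\in J_t$ *exceptional* for $\tau$ if $\tau_iF_i(\tau)<t/2$. The expected number of exceptional coordinates is at most $n_t/256$. Hence at least half of the sign patterns on $J_t$ extend to some $\tau$ with at most $n_t/128$ exceptional coordinates. Fix one such extension for each of these patterns.

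If $n_t\le8$, these extensions have no exceptional coordinates. Any singleton then satisfies Eq. (14), by the symmetry of $K$.

Suppose that $n_t\ge9$. There are at most $2^{H_2(1/128)n_t}\le2^{0.066n_t}$ possible exceptional sets. Take the most frequent one, and restrict the corresponding patterns to its complement in $J_t$. The number of distinct restrictions is at least

$$
2^{\,n_t-1-0.066n_t-n_t/128}>2^{0.812n_t}\ge\sum_{j\le n_t/4}\binom{n_t}{j}.
$$

By Proposition 4, they realize all patterns on a set $I$ of more than $n_t/4$ coordinates. Choosing the pattern that agrees with the signs of $y$ proves Eq. (14).

Let $\nu$ be uniform on the points indexed by $I$, which are distinct by Eq. (14). A signed measure on at most half of them has $\ell_1$ distance at least $1/2$ from $\nu$, and therefore has error at least $t/4$. Eq. (1) with $N=\lfloor|I|/2\rfloor+1\ge n_t/16$ gives

$$
t\le64D\,n_t^{\alpha-1}. \tag{15}
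$$

Put $t_0=64D|J|^{\alpha-1}$. The levels with $t\le t_0$ contribute at most $2t_0|J|$ to $\sum_id_i$. For an accurate level with $t>t_0$, Eq. (15) gives

$$
n_t\le|J|(t_0/t)^{1/(1-\alpha)}\le|J|(t_0/t)^{1+\alpha}.
$$

These levels contribute at most $2t_0|J|/(1-2^{-\alpha})\le4t_0|J|/\alpha$. The total is at most $6t_0|J|/\alpha$, as required. $\square$

**Lemma 10.** *If Eq. (2) holds for all $N\le|J|$, then*

$$
\sum_{i\in J}d_i\le5D|J|^\alpha+5\,\mathbb E\sum_{i\in J}|F_i(\tau)-d_i\tau_i| .
$$

*Proof.* Order $J$ so that $d_1\ge d_2\ge\cdots$. For each $T\subseteq J$, fix a signing that satisfies Eq. (2). Choose $T$ uniformly at random, and let $y\in\{-1,0,1\}^J$ be its signing extended by zeros. Then $\sum_{i\in J}y_if_i\le D|J|^\alpha$ for every $f\in K$.

The numbers $|y_i|$ are independent fair bits, so $H(y_1,\dots,y_j)\ge j$ for every $j$. The chain rule and summation by parts give

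$$
\sum_id_i\,H(y_i\mid y_{<i})\ge\sum_id_i. \tag{16}
$$

Given $y_{<i}$, choose a conditional median $m_i\in\{-1,0,1\}$ of $y_i$, and let $q_i=\mathbb P(y_i\ne m_i\mid y_{<i})$. The entropy of this conditional law is at most

$$
H_2(q_i)+q_i\le\log_2(5/4)+3q_i\le\tfrac13+3q_i .
$$

Eq. (16) therefore implies $\sum_id_i\,\mathbb Eq_i\ge\frac15\sum_id_i$.

We now couple $y$ with uniform signs by a discrete Knothe–Rosenblatt coupling. Set $\tau_i=\operatorname{sign}(y_i-m_i)$ when $y_i\ne m_i$. Otherwise use a fresh coin, biased so that $\tau_i$ is uniform given $y_{<i}$. This is possible because $m_i$ is a median.

Given $y_{<i}$, the earlier coins carry no information about $y_i$. Hence $\tau$ is uniform on $\{\pm1\}^J$. Moreover, $\mathbb E[\tau_iy_i]=\mathbb E|y_i-m_i|\ge\mathbb Eq_i$. Since $|y_i|\le1$, we conclude that

$$
\frac15\sum_id_i\le\mathbb E\sum_id_i\tau_iy_i\le\mathbb E\sum_iy_iF_i(\tau)+\mathbb E\sum_i|F_i(\tau)-d_i\tau_i| .
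$$

The first term on the right is at most $D|J|^\alpha$. $\square$

## Appendix B Lower Bounds

Each bound below holds for arbitrary weights on the sampled points.

**The rate $1/c$ cannot be beaten.** Suppose that the evaluations at two points $x$ and $x'$ are linearly independent on $\mathcal F$. Give $x$ mass $1/(2c)$, and give $x'$ the rest. With probability at least $1/2$, the sample misses $x$. The error is then at least $\inf_t\|\delta_x-t\delta_{x'}\|_{\mathcal F}/(2c)$, and this infimum is positive.

**The factor $\min\{\alpha^{-1},\ln(ec)\}$ is necessary.** Let $c\ge e^4$, $\ell=\min\{1/\alpha,(\ln c)/4\}$ and $n=\lceil c/\ell\rceil$. Take the standard basis of $\mathbb R^n$ with the norm

$$
\|y\|=\max_{I\ne\emptyset}|I|^{\alpha-1}\sum_{i\in I}|y_i|.
$$

Giving alternating signs to equal vectors shows that Eq. (2) holds with $D=1$.

Let the dataset be uniform on $\lceil2c\rceil$ copies of each basis vector. Bernoulli sampling misses each basis vector independently, with probability at least $e^{-2\ell}$. The number $Y$ of missed vectors has mean at least $ne^{-2\ell}\ge1$. By the Paley–Zygmund inequality, $Y\ge ne^{-2\ell}/2$ with probability at least $1/8$. Since $\alpha\ell\le1$, the error is then at least

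$$
\frac{Y^\alpha}{n}\ge\frac{n^{\alpha-1}}{2e^2}\ge\frac{\ell\,c^{\alpha-1}}{8e^2}.
$$

**The probabilities in Eq. (13).** Let $d\ge2k+1$ and $c\ge k$. Put $q=1/(30c)$ and $r=\min\{d-k-1,\lfloor c/k\rfloor\}$. We construct $A=[\Lambda H,\ T]$, where $H$ has $k$ columns, $T$ has $d-k$ columns, and $\Lambda$ is large. The rows of $[H,\ T]$ are

- a *mixed* row $(\sqrt{qk}\,e_a,\ \sqrt q\,e_j)$ for each $(a,j)\in[k]\times[r]$;
- a row $(\sqrt{1-qkr}\,e_a,\ 0)$ for each $a\in[k]$;
- one row $(0,\ e_{r+1})$.

Then $H^TH=I$ and $\|T\|_F^2\le2$. Let $Z$ consist of the top $k$ left singular vectors of $A$. As $\Lambda\to\infty$, we have $ZZ^T\to HH^T$ and $E\to(I-HH^T)T$. In the limit $\|E\|_F\ge1$, and each mixed row has $\|Z_{i*}\|_2^2=qk$ and $\|E_{i*}\|_2\le2\sqrt q$. For large $\Lambda$, a mixed row is thus sampled with probability at most $3cq=1/10$. With probability at least $4/5$, at least half of the mixed rows are missed.

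On this event, let $Y\in\mathbb R^{k\times(d-k)}$ have Frobenius norm one, with equal positive entries on the missed pairs and zeros elsewhere. Query the row spaces of $[I,\ \pm Y/\Lambda]$. Up to factors $1+O(\Lambda^{-2})$, their true costs are $\|T\mp HY\|_F^2$ and their coreset costs are $\|W(T\mp HY)\|_F^2$.

The latter two quantities are equal, because $H^TW^2T$ vanishes on the missed pairs. The former two are at most $6$ and differ by

$$
4\langle H^TT,Y\rangle\ge4qk\sqrt{r/2}.
$$

For sufficiently large $\Lambda$, any $(k,\varepsilon)$-coreset on the sample therefore has

$$
\varepsilon=\Omega\Big(\frac{k\sqrt r}{c}\Big)=\Omega\Big(\min\Big\{\sqrt{\frac kc},\ \frac{k\sqrt d}{c}\Big\}\Big).
$$
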